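\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\per}{per}

\title{Target-point confinement for a forward-moving car-type vehicle in convex and simply connected regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this paper, we ask how small a region can hold, for all time, a target point fixed at a distance $d$ ahead of a car-type vehicle that always moves forward. The initial state is free and no bound is prescribed on the curvature. For a planar convex body, we show that the critical value of $d$ is the larger of two numbers: the radius of the largest half-disc in the body, and the critical value for a vehicle that drives round a convex lap. It follows that, among convex bodies with a given critical distance, the half-disc is the only one of least area and the only one of least perimeter. For bodies with an axis of symmetry, the critical distance equals the half-disc radius. We also show that a bounded simply connected domain which holds the target point in a compact subset contains a quarter circle of radius $d$, and that no longer arc is forced. The proofs use a reduction to polygonal motions, linear programming duality and nested cross-cuts.

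\section{Introduction}
In vision based guidance, the controlled output is often a target point placed on the axis of the vehicle, at a distance $d$ in front of it. Consolini et al.\ \cite{CPT} have treated the resulting path following problem by dynamic inversion. Laghrouche, Harmouche and Chitour \cite{LHC} have proposed a saturated controller for a vehicle whose speed is positive and is not a control. Their Hypothesis (H1) reads $d\kappa_{max}<1$, where $\kappa_{max}$ bounds the curvature of the path. They support it by observing that a circle of radius less than $d$ cannot be followed. Such a circle, however, is small as well as sharply curved. This suggests a question in which no path is prescribed: \emph{how much room does the target point need if the vehicle can neither stop nor reverse?}

The known results point to the disc of radius $d$. By the theorem of Pestov and Ionin \cite{PI,PZ}, a simple closed path satisfying (H1) surrounds such a disc. Ahn et al.\ \cite{ACMV} have used that theorem to describe the points of a convex polygon reachable by a forward-moving point robot with bounded curvature. The vehicle and its target point can also be seen as the rear and front wheels of a bicycle \cite{LT,FLT}. When the rear wheel goes round a convex curve, the area between the two tracks is $\pi d^2$ \cite{FLT}. Bor et al.\ \cite{BHT} have proved that a closed convex front track with hyperbolic monodromy is longer than $2\pi d$. In these studies of bicycles the rear wheel may reverse, and periodic motions then exist with arbitrarily short front tracks \cite{BHT}. To our knowledge, confinement of the front point under forward motion has not been studied.

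In our work, the motion is an arbitrary forward motion, and the extremal convex region turns out to be the \emph{half}-disc. We prove that in any convex region only two maneuvers matter: a tiny figure eight, during which the target point swings along a semicircle, and a convex lap. This yields sharp bounds on area, perimeter and diameter, in the spirit of P\'al's solution of the convex Kakeya problem \cite{Pal}. Laps give no advantage when the region has an axis of symmetry; we leave open whether they ever do. For simply connected regions, the longest arc of radius $d$ that must be present is a quarter circle. All the necessary conditions hold for every controller.

The rest of the paper has the following plan. Section 2 gives the model and the reduction to polygonal motions. Convex regions are treated in Section 3 and simply connected regions in Section 4. Examples and a conclusion follow in Sections 5 and 6, and the technical lemmas are proved in Section 7.

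\section{Vehicle model and polygonal motions}
We use the model of \cite{LHC},
\begin{equation}\label{model}
\dot x=V_x\cos\psi,\qquad \dot y=V_x\sin\psi,\qquad \dot\psi=V_x\kappa,\qquad \dot\kappa=V_x\rho_0,
\end{equation}
where $\rho_0$ is the control and the speed satisfies $0<V_{min}\le V_x(t)\le V_{max}$. Set $R=(x,y)$ and $e(\psi)=(\cos\psi,\sin\psi)$. The target point is
$$F=R+d\,e(\psi).$$
We take the arclength $s$ of the vehicle as the independent variable. A \emph{trajectory} is a solution of $R'(s)=e(\psi(s))$ with a continuous real-valued heading $\psi$. Every solution of \eqref{model} gives a trajectory. Conversely, a smooth periodic trajectory is realized by \eqref{model} for any speed profile, with the bounded functions $\kappa=\psi'$ and $\rho_0=\psi''$. A \emph{lap} is a smooth periodic trajectory whose heading is monotone and changes by $\pm2\pi$ over a period, so that $R$ describes a closed convex curve.

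Let $K$ be a convex body, i.e.\ a compact convex planar set with nonempty interior. Its area is denoted by $|K|$ and its support function by $h_K$. We define three numbers:
\begin{itemize}
\item the \emph{critical distance} $d^*(K)$ is the supremum of those $d$ for which some trajectory keeps $F$ in $K$ for all $s\ge0$;
\item $\ell(K)$ is the supremum of those $d$ for which some lap keeps $F$ in $K$;
\item $r(K)$ is the radius of the largest half-disc contained in $K$.
\end{itemize}
All three are monotone in $K$ and homogeneous of degree one.

It is convenient to allow the vehicle to turn on the spot. In a \emph{pivot}, $R$ is fixed and $\psi$ varies monotonically, so that $F$ describes an arc of radius $d$. A \emph{circuit} is a finite concatenation of pivots and smooth pieces of trajectories, in which $R$ travels a positive length and $(R,e(\psi))$ returns to its initial value.

Let $N\ge2$ be an integer and $\delta=\pi/(2N)$. A \emph{$\delta$-circuit of period $n$} is given by sequences indexed by $k\in\Z$ such that
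\begin{equation}\label{poly}
\psi_k\in\delta\Z,\qquad |\psi_{k+1}-\psi_k|=\delta,\qquad R_{k+1}=R_k+v_ke_k,\qquad v_k\ge0,
\end{equation}
where $e_k=e(\psi_k)$, the sequences $R_k,e_k,v_k$ are $n$-periodic, and some $v_k$ is positive. The vehicle makes a straight \emph{advance} from $R_k$ to $R_{k+1}$, then pivots from $\psi_k$ to $\psi_{k+1}$.

The headings of a circuit cover an interval of length at least $\pi$. Otherwise, with $m$ the midpoint of this interval, $\ip{R}{e(m)}$ would increase strictly over a period.

\begin{lemma}\label{le:close}
Let $Q$ be a compact set and $d,\varepsilon>0$. There exists $L>0$ with the following property. If a trajectory keeps $F$ in $Q$ on an interval of length $L$, then for every large $N$ there is a $\delta$-circuit whose target point stays within $\varepsilon$ of $Q$.
\end{lemma}

\begin{lemma}\label{le:smooth}
If a circuit keeps $F$ in an open set, then so does a smooth periodic trajectory. The latter can be taken to be a lap if the heading of the circuit is monotone and changes by $\pm2\pi$.
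\end{lemma}

Both lemmas are proved in Section 7.

\section{Critical distance of a convex region}
Our main result is the following.

\begin{theorem}\label{th:convex}
For every convex body $K$,
$$d^*(K)=\max\{r(K),\ell(K)\}\qquad\text{and}\qquad \pi\,\ell(K)^2\le|K|.$$
More precisely:
\begin{itemize}
\item[(i)] If $d<\max\{r(K),\ell(K)\}$, a smooth periodic trajectory keeps $F$ in the interior of $K$.
\item[(ii)] If $d>\max\{r(K),\ell(K)\}$, there exist $\varepsilon,L>0$ such that, along every trajectory, $\dist(F,K)>\varepsilon$ at some point of each interval of length $L$.
\item[(iii)] If $K$ has an axis of symmetry, then $d^*(K)=r(K)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Every convex body $K$ satisfies, with $d^*=d^*(K)$,
$$|K|\ge\frac\pi2(d^*)^2,\qquad \per K\ge(\pi+2)\,d^*,\qquad \diam K\ge2d^*.$$
Half-discs give equality in all three inequalities. No other body gives equality in the first or the second.
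\end{corollary}

\begin{proof}[Proof of the corollary]
If $d^*=r(K)$, then $K$ contains a half-disc of radius $d^*$, and area and perimeter are strictly monotone on convex bodies. Otherwise $|K|\ge\pi(d^*)^2$, and the isoperimetric and isodiametric inequalities give $\per K\ge2\pi d^*$ and $\diam K\ge 2d^*$. By (iii), the critical distance of a half-disc is its radius.
\end{proof}

The main part of the proof of the theorem is (ii). Once the headings of a $\delta$-circuit are fixed, maximizing $d$ is a linear program. When no half-disc fits, its multipliers show that a suitably chosen optimal circuit always turns the same way. This use of an adjoint vector resembles the derivation of Dubins' paths from the maximum principle \cite{BCL}. The details occupy the following subsections.

\subsection{The two maneuvers}
For $0<\alpha<1$, consider the figure eight
\begin{equation}\label{eight}
R(t)=\alpha d\,\big(\sin t,\ -\tfrac{\alpha}{2}\sin2t\big).
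\end{equation}
Its velocity is a positive multiple of $(\cos t,-\alpha\cos2t)$ and never vanishes. Since $\cos2t\le|\cos t|$, the heading stays in $[-\alpha,\pi+\alpha]$. Hence $F$ stays within $3\alpha d$ of the semicircle $\{d\,e(\psi):0\le\psi\le\pi\}$.

If $d<r(K)$, the interior of $K$ contains a semicircle of radius $d$, and we use \eqref{eight} with $\alpha$ small. If $d<\ell(K)$, we take a lap for some $d'>d$ and contract it by the factor $d/d'$ about an interior point of $K$. This proves (i).

The facts needed about laps are collected in the next lemma, proved in Section 7.

\begin{lemma}\label{le:lap}
If a lap keeps $F$ in $K$, then $|K|\ge\pi d^2$. If moreover $K$ has an axis of symmetry, then $K$ contains a half-disc of radius $d$.
\end{lemma}

\subsection{A priori bounds}
Fix a convex polygon $M$, of diameter $D$, and a number $d_0>r(M)$. A pair formed by a $\delta$-circuit and a number $d\ge d_0$ is called \emph{feasible} if
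\begin{equation}\label{feas}
F_k:=R_{k+1}+d\,e_k\in M\qquad\text{for all }k.
\end{equation}

\begin{lemma}\label{le:apriori}
There exists $\gamma>0$ such that the following holds for every large $N$.
\begin{itemize}
\item[(a)] For no point $R$ and no $d\ge d_0$ does $M$ contain $R+d\,e(\psi)$ for $2N+1$ consecutive values $\psi\in\delta\Z$.
\item[(b)] In a feasible pair, all the segments $[R_k,F_k]$ lie in $M$. In particular, $d\le D$.
\item[(c)] In a feasible pair, $\dist(R_k,\partial M)\ge\gamma$ for all $k$.
\end{itemize}
\end{lemma}

The proof is in Section 7. We now take $N$ so large that the lemma applies and $\delta<\gamma/D$. Assuming that a feasible pair exists, we will show that
\begin{equation}\label{goal}
\ell(M)\ge d_0\cos(\delta/2).
\end{equation}

\subsection{The linear program and its multipliers}
Choose a feasible pair with the least possible period $n$. Keeping its headings $\psi_k$ fixed, maximize $d$ over all $n$-periodic $R_k,v_k$ satisfying \eqref{poly} and \eqref{feas}, where we allow all the $v_k$ to vanish. This is a linear program. The headings cover an interval of length at least $\pi$, so by Lemma \ref{le:apriori}(a) any admissible point with $d\ge d_0$ has some $v_k>0$, and is thus a feasible pair. By (b), the value of the program lies in $[d_0,D]$. We fix an optimal solution.

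An index $j$ is a \emph{turning index} if $\psi_{j-1}=\psi_{j+1}$. We have
\begin{equation}\label{turn}
v_j>0\qquad\text{at every turning index }j.
\end{equation}
Indeed, if $v_j=0$, delete the indices $j$ and $j+1$ modulo $n$ and replace $v_{j-1}$ by $v_{j-1}+v_{j+1}$. The new $F_{j-1}$ is the old $F_{j+1}$, so we obtain a feasible pair of period $n-2$, which is impossible.

Linear programming duality provides $n$-periodic multipliers $P_k,U_k\in\mathbb{R}^2$ for the Lagrangian
$$d-\sum_{k=1}^n\ip{U_k}{R_{k+1}+d\,e_k}-\sum_{k=1}^n\ip{P_k}{R_{k+1}-R_k-v_ke_k}.$$
The optimality conditions are
\begin{align}
&\ip{U_k}{X-F_k}\le0\quad\text{for all }X\in M,\label{normal}\\
&P_{k+1}=P_k+U_k,\qquad \sum_{k=1}^n\ip{U_k}{e_k}=1,\label{adj}\\
&\ip{P_k}{e_k}\le0,\quad\text{with equality if }v_k>0.\label{slack}
\end{align}
If $U_k\ne0$, Lemma \ref{le:apriori}(c) allows us to take $X=R_{k+1}+\gamma U_k/|U_k|$ in \eqref{normal}. Hence, for all $k$,
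\begin{equation}\label{push}
\ip{U_k}{e_k}\ge\frac\gamma D|U_k|.
\end{equation}
Since $|e_{k+1}-e_k|\le\delta$, we deduce that
\begin{equation}\label{next}
\ip{P_k}{e_{k+1}}=\ip{P_{k+1}}{e_{k+1}}-\ip{U_k}{e_{k+1}}\le-\Big(\frac\gamma D-\delta\Big)|U_k|\le0.
\end{equation}
If some $P_k$ vanished, \eqref{next} would give $U_k=0$, and so $P_{k+1}=0$. By induction all the $U_k$ would vanish, contrary to \eqref{adj}. Thus $P_k\ne0$ for every $k$.

\subsection{Exclusion of turning indices}
Suppose that $(\psi_k)$ is not monotone. Its increments are periodic, so the turning indices divide it into finite runs, alternately increasing and decreasing.

Let $j$ be the end of an increasing run, and let $i<j$ be the last index before $j$ with $v_i>0$. By \eqref{turn}, $i$ belongs to this run. Set
$$a=\psi_i,\qquad b=\psi_j,\qquad R=R_{i+1}=\dots=R_j.$$
By Lemma \ref{le:apriori}(b), $R+d\,e_l\in M$ for $i\le l\le j$. Part (a) then gives $0<b-a<\pi$.

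The vector $P_j$ is nonzero. It is orthogonal to $e(b)$ by \eqref{turn} and \eqref{slack}, and $\ip{P_j}{e(b-\delta)}\le0$ by \eqref{next}. Therefore $P_j=|P_j|\,e(b+\pi/2)$. Using also \eqref{slack} and \eqref{push} at the index $i$, we get
$$\ip{P_j}{e(a)}=-|P_j|\sin(b-a)<0,\qquad \ip{P_{i+1}}{e(a)}=\ip{U_i}{e_i}\ge0.$$
By \eqref{adj}, there is an index $k$ with $i<k<j$ and $\ip{U_k}{e(a)}<0$. Set $c=\psi_k$.

Applying \eqref{normal} to $X=R+d\,e(c\pm\delta)$ gives $\ip{U_k}{e(c)}\ge\ip{U_k}{e(c\pm\delta)}$. Thus the angle between $U_k$ and $e(c)$ is at most $\delta/2$. It follows that $c-a+\delta/2>\pi/2$. Since $a,b,c$ and $\pi/2$ are multiples of $\delta$, we obtain
\begin{equation}\label{angles}
c-a\ge\frac\pi2,\qquad 0<b-c\le\frac\pi2-\delta.
\end{equation}
In particular, every increasing run spans more than $\pi/2$. The same argument with the orientation of the plane reversed shows that every decreasing run does too.

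The decreasing run that starts at $j$ therefore comes back to the heading $c$, at the index $k'=2j-k$. We have
$$F_{k'}-F_k=\sum_{l=j}^{k'}v_le_l.$$
All the headings in this sum lie in $[c,b]$. By \eqref{angles}, each $e_l$ makes an angle at most $\pi/2-\delta/2$ with $U_k$. As $v_j>0$, we find $\ip{U_k}{F_{k'}-F_k}>0$, which contradicts \eqref{normal}. Hence $(\psi_k)$ is monotone.

\subsection{Final step}
Since the heading is monotone, $e_k$ has period $4N$ and $n=4Nm$ for some integer $m$. Replace $R_k$ and $v_k$ by their averages over the $m$ indices $k,k+4N,\dots,k+4N(m-1)$. By convexity of $M$, this gives a feasible pair of period $4N$.

By Lemma \ref{le:apriori}(b), $M$ contains each triangle with vertices $R_{k+1}$, $R_{k+1}+d\,e_k$ and $R_{k+1}+d\,e_{k+1}$. A target point at distance $d_0\cos(\delta/2)$ therefore stays in $M$ during both the advances and the pivots. We contract slightly about an interior point of $M$ and apply Lemma \ref{le:smooth} to get a lap. This proves \eqref{goal}.

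Now let $d>\max\{r(K),\ell(K)\}$, and place the origin in the interior of $K$. Choose $\lambda>1$ with $\lambda\max\{r(K),\ell(K)\}<d$. Choose a convex polygon $M\subset\lambda K$ and $\varepsilon>0$ such that $M$ contains the closed $2\varepsilon$-neighborhood of $K$. Then $r(M)<d$ and $\ell(M)<d$.

Let $Q$ be the closed $\varepsilon$-neighborhood of $K$, and let $L$ be given by Lemma \ref{le:close}. If a trajectory kept $F$ in $Q$ on an interval of length $L$, feasible pairs with $d_0=d$ would exist for every large $N$. Letting $N\to\infty$ in \eqref{goal} would give $\ell(M)\ge d$, a contradiction. This proves (ii).

The formula for $d^*(K)$ follows from (i) and (ii). The bound on $\ell(K)$ and statement (iii) then follow from Lemma \ref{le:lap}. The proof of Theorem \ref{th:convex} is complete. \hfill$\square$

\begin{remark}
Suppose that some controller makes the distance from the target point to a path $\Gamma\subset K$ tend to zero. By (ii), $d\le d^*(K)$, whatever the regularity or curvature of $\Gamma$. Conversely, if $d<d^*(K)$, then by (i) $K$ contains a smooth closed path which the target point follows exactly, from a suitable initial state and with a bounded control.
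\end{remark}

\begin{remark}
The bounds on $\kappa$ and $\rho_0$ in (i) depend on $K$ and $d$. If a steering limit is imposed in advance, (ii) remains true, but (i) may fail.
\end{remark}

\section{Confinement in a simply connected region}
By \eqref{eight}, every neighborhood of a semicircle of radius $d$ can hold the target point. Without convexity there is thus no lower bound on the area. A part of the semicircle is nevertheless still needed.

\begin{theorem}\label{th:sc}
Let $d>0$.
\begin{itemize}
\item[(i)] Let $\Omega$ be a bounded simply connected domain containing no closed circular arc of radius $d$ and angle $\pi/2$. For every compact $Q\subset\Omega$, there exists $L$ such that no trajectory keeps $F$ in $Q$ on an interval of length $L$.
\item[(ii)] For every $\beta>\pi/2$, there is a bounded simply connected domain which contains no arc of radius $d$ and angle $\beta$, and in which a smooth periodic trajectory keeps $F$.
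\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the classical device of nested separating curves; compare \cite[Lemma 4.1]{BHT}. By Lemma \ref{le:close}, it suffices to show that no $\delta$-circuit keeps $F$ in $\Omega$. Suppose that one does.

At each moment, let $\sigma$ be the component of $\Omega\cap\{X:|X-R|=d\}$ that contains $F$. It is an open arc of angle at most $\pi/2$ with both ends on $\partial\Omega$, that is, a cross-cut. A cross-cut divides a simply connected domain into exactly two components, and lies in the boundary of each \cite[Section 2.4]{Pom}. Let $W$ be the component which adjoins $\sigma$ from the inside of the circle. A pivot changes neither $\sigma$ nor $W$.

Consider an advance from $R_0$ to $R_1=R_0+ve$, and use the subscripts $0$ and $1$ for the objects at its two ends. After subdivision, we may assume $0<v<d$. Every point of $\sigma_1$ has the form $R_1+dw$ with $|w|=1$ and $\ip{w}{e}\ge0$, so its distance from $R_0$ exceeds $d$. The same is true of the points of the segment $(F_0,F_1]$. The connected set $(F_0,F_1]\cup\sigma_1$ thus misses $\sigma_0$ and starts on its outer side. It is therefore disjoint from $W_0\cup\sigma_0$.

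The segment $[F_0,F_1)$ lies in the open disc of radius $d$ about $R_1$. Hence the connected set $W_0\cup\sigma_0\cup[F_0,F_1)$ misses $\sigma_1$ and approaches it from the inside. It follows that $W_0\cup\sigma_0\subset W_1$. So $W$ grows strictly at each advance of positive length, which is incompatible with periodicity.

(ii) We may assume $d=1$ and $\beta\le\pi$. Let $\alpha>0$ be small, and let $C$ be the circle of radius $\tan\alpha$ about the origin. When the vehicle drives along $C$ in either direction, $F$ moves on the circle of radius $1/\cos\alpha$. Set
$$X=\Big(\frac1{\cos\alpha},0\Big),\qquad x_0=\frac{\sin^2\alpha}{\cos\alpha},\qquad A_\pm=(x_0,\pm\sin\alpha)\in C.$$
The counterclockwise heading at $A_-$ is $\alpha$, and the clockwise heading at $A_+$ is $-\alpha$. In both states $F=X$.

We pass from the first state to the second by pivoting from $\alpha$ to $\pi/2$, advancing from $A_-$ to $A_+$, and pivoting back to $-\alpha$. The target point goes round a curvilinear triangle, which bounds a closed Jordan region
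$$T\subset[x_0,x_0+1]\times[0,1+\sin\alpha].$$
For small $\alpha$ we have $\diam T<2\sin(\beta/2)$, so $T$ contains no arc of radius $1$ and angle $\beta$.

Next, drive clockwise along a quarter of $C$. The target point follows an arc $J$ in the fourth quadrant, from $X$ to $X'=(0,-1/\cos\alpha)$. Perform the mirror image, in the line $y=-x$, of the maneuver above. It restores the counterclockwise direction, and its target point goes round a region $T'$ in the third quadrant. Driving back along $C$ closes the circuit.

Throughout this circuit, $F$ stays in $Z=T\cup J\cup T'$. This set consists of two disjoint closed Jordan regions, joined by an arc that meets them only at its ends. It is thus a continuum with connected complement. An arc of radius $1$ in $Z$ cannot meet $J\setminus\{X,X'\}$, because $J$ has a different radius. It lies in $T$ or in $T'$, and so has angle less than $\beta$.

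By compactness, all sufficiently small neighborhoods of $Z$ contain no arc of radius $1$ and angle $\beta$. Some of them are simply connected, for instance the interiors of level curves of the Riemann map of the exterior of $Z$. Lemma \ref{le:smooth} completes the proof.
\end{proof}

\begin{remark}
Simple connectivity is needed in (i). A thin annulus around a circle of radius greater than $d$ holds the target point, and contains only short arcs of radius $d$.
\end{remark}

\section{Examples}
For a disc, Theorem \ref{th:convex}(iii) shows that the critical distance is the radius. This recovers the observation on small circles made in \cite{LHC}.

Consider next a rectangle with sides $a\ge b$. A half-disc of radius $r$, whose diameter makes an angle $\phi\in[0,\pi/2]$ with the long side, has a bounding box of size $r(1+\cos\phi)\times r(1+\sin\phi)$. Optimizing over $\phi$ gives
$$d^*=\begin{cases}a+b-\sqrt{2ab},& b\le a\le2b,\\ b,& a\ge2b.\end{cases}$$
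For a square, $d^*=(2-\sqrt2)\,b$. By the Pestov--Ionin theorem, the rectangle contains a simple closed path satisfying (H1) only if $d<b/2$. In a rectangle with $a\ge2b$, the true threshold is twice this value.

\section{Conclusion}
We have studied the room needed by the target point of a forward-moving vehicle with no prescribed steering limit. In a convex region, the critical distance is approached by a small figure eight or by a convex lap, and the half-disc minimizes area and perimeter. In a simply connected region, a quarter circle is necessary and this angle is sharp. The inequality $\ell(K)\le r(K)$ follows from Theorem \ref{th:convex} when $K$ has an axis of symmetry or $|K|\le\pi r(K)^2$. We have neither proved nor disproved it for general convex bodies. It would give $d^*(K)=r(K)$ in all cases.

\section{Proof of technical lemmas}
\subsection{Proof of Lemma \ref{le:close}}
Choose $\eta\in(0,1)$ with $(2d+1)\eta<\varepsilon$, and set $c=\sin(\eta/2)$. The pairs $(R,e(\psi))$ with $F\in Q$ form a compact set. We apply the pigeonhole principle to integer values of $s$. For $L$ large, depending only on $Q$, $d$ and $\eta$, it gives $s_1,s_2$ with
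$$s_2-s_1\ge1,\qquad |R(s_2)-R(s_1)|<\eta c,\qquad \dist\big(\psi(s_2)-\psi(s_1),2\pi\Z\big)<\eta.$$
The interval $\psi([s_1,s_2])$ is longer than $\pi-\eta$. Otherwise its midpoint $m$ would satisfy $\ip{R'}{e(m)}\ge c$ on $[s_1,s_2]$, and the displacement would be at least $c$.

On $[s_1,s_2]$, replace $\psi$ by a step function with values in $\delta\Z$ that is uniformly within $\delta$ of it, and treat the jumps as pivots. The new target point stays within $(L+d)\delta$ of $Q$. For small $\delta$, the new displacement $\Delta$ still satisfies $|\Delta|<\eta c$, and the headings still cover an interval longer than $\pi-\eta$.

At the largest heading and at the smallest one, insert a pivot outwards and back, through an angle in $[\eta,2\eta]\cap\delta\Z$. At the end, add a pivot of at most $2\eta$ that restores the initial direction. The headings now cover an interval of length at least $\pi+\eta$. Neighboring grid directions among them are at most $\pi-\eta$ apart on the unit circle, so their convex hull contains the disc of radius $c$ about the origin.

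Hence $-\Delta$ is a nonnegative combination of these directions, with total weight at most $\eta$. Insert the corresponding advances at moments when the vehicle has these headings. The motion is now closed, and its target point stays within $(2d+1)\eta+(L+d)\delta$ of $Q$, which is less than $\varepsilon$ for small $\delta$. Splitting the pivots into steps of size $\delta$, and merging consecutive advances, puts it in the form \eqref{poly}.

\subsection{Proof of Lemma \ref{le:smooth}}
If the headings cover an interval of length exactly $\pi$, enlarge it by a small pivot outwards and back. The origin is then interior to the convex hull of the directions of the circuit.

Parametrize the circuit with period $1$, stopping to infinite order at each junction. Then $dR/dt=v(t)e(\psi(t))$ with $v\ge0$ and $\psi$ smooth. The convex function
$$p\longmapsto\int_0^1\exp\ip{p}{e(\psi(t))}\,dt$$
tends to infinity along every ray of $\mathbb{R}^2$, so it has a minimum point $p$. The positive periodic function $w(t)=\exp\ip{p}{e(\psi(t))}$ satisfies $\int_0^1w\,e(\psi)\,dt=0$.

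Replace $v$ by $v+\mu w$ with $\mu>0$, keeping $\psi$ unchanged. The motion remains closed, its speed is positive, and $F$ moves by $O(\mu)$. For small $\mu$, reparametrization by arclength gives the required trajectory. If the heading was monotone with total change $\pm2\pi$, no pivot was added and the result is a lap.

\subsection{Proof of Lemma \ref{le:lap}}
At a maximum of $\ip{R}{u}$ along the lap, $e(\psi)\perp u$, so $\ip{R}{u}=\ip{F}{u}\le h_K(u)$. Thus $K$ contains the lap, and hence all the segments $[R,F]$. The area bound is now the classical one \cite{FLT}. The map $(s,\lambda)\mapsto R(s)+\lambda e(\psi(s))$ has Jacobian $\lambda|\psi'|$ in absolute value. Over one period it is injective on $\{\psi'\ne0\}\times(0,d]$, because a point outside a convex curve lies on only one forward tangent. Its image has area $2\pi\cdot d^2/2=\pi d^2$.

Suppose that $K$ is symmetric about the $x$-axis. The lap and its mirror image give a counterclockwise lap $C_+$ and a clockwise lap $C_-$, both keeping $F$ in $K$. Let $h_\pm(\phi)$ be their support functions in the direction $e(\phi)$. The function $g=h_+-h_-$ is odd and periodic. Hence there is $\phi$ at which $g=0$ and the right derivative of $g$ is nonnegative: if $g\not\equiv0$, take the left end of a component of $\{g>0\}$. With primes denoting right derivatives, the points
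$$X_\pm=h_\pm(\phi)\,e(\phi)+h_\pm'(\phi)\,e(\phi+\pi/2)$$
belong to $C_\pm$ and lie on a common support line.

Rotate the frame so that $\phi=-\pi/2$. Then $C_+$ has heading $0$ at $X_+$, $C_-$ has heading $\pi$ at $X_-$, and $X_+-X_-$ is a nonnegative multiple of $e(0)$. We compare $h_K$ with the support function of the upper half-disc $H$ of radius $d$ centered at $X_+$.

For $\theta\in[0,\pi/2]$, follow $C_+$ from $X_+$ until the heading is $\theta$. On the way $\ip{R}{e(\theta)}$ does not decrease, so
$$h_K(e(\theta))\ge\ip{X_+}{e(\theta)}+d=h_H(e(\theta)).$$
For $\theta\in[\pi/2,\pi]$, following $C_-$ from $X_-$ gives in the same way
$$h_K(e(\theta))\ge\ip{X_-}{e(\theta)}+d\ge\ip{X_+}{e(\theta)}+d=h_H(e(\theta)).$$
For $\theta\in[-\pi,0]$, $h_H$ is attained at one of the corners $X_+\pm d\,e(0)$. Both lie on the segment joining the target points $X_--d\,e(0)$ and $X_++d\,e(0)$, and hence in $K$. Thus $h_H\le h_K$, that is, $H\subset K$.

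\subsection{Proof of Lemma \ref{le:apriori}}
Since $d_0>r(M)$, the polygon $M$ contains no semicircle of radius at least $d_0$. By compactness, there exists $\eta\in(0,1)$ such that
\begin{equation}\label{noarc}
\text{no arc of angle $\pi-\eta$ and radius in $[d_0,D]$ lies within $2\eta$ of $M$.}
\end{equation}
We take $N$ so large that $D\delta\le\eta$.

(a) The points in question include an antipodal pair, so $d\le D$. The semicircle through them would lie within $\eta$ of $M$, contrary to \eqref{noarc}.

(b) Fix a unit vector $u$, and choose a vertex $R_{k+1}$ maximizing $\ip{\cdot}{u}$. Every vertex is the end of an advance of positive length, so we may assume $v_k>0$. Then $\ip{e_k}{u}\ge0$, and $\ip{R_{k+1}}{u}\le\ip{F_k}{u}\le h_M(u)$. Hence all vertices lie in $M$, and (b) follows by convexity. In particular, $F$ lies in $M$ during the advances, and within $\eta$ of $M$ during the pivots.

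(c) Fix a unit vector $u$. Parametrize the closed polygon with vertices $R_k$ periodically by arclength, with $R(0)$ any chosen vertex, and set
$$z(s)=h_M(u)-\ip{R(s)}{u}\ge0.$$
Since $R+dR'\in M$, we have $z'\ge-z/d_0$ almost everywhere. Let $S=2D+3$. On $[-S,0]$ this gives $z\le z(0)\exp(S/d_0)$, and so
$$\int_{-S}^0|z'|\,ds\le z(0)+\frac2{d_0}\int_{-S}^0z\,ds\le Cz(0),\qquad C=1+\frac{2S}{d_0}\exp(S/d_0).$$
Set $\gamma=\eta\sin(\eta/2)/C$, and suppose that $z(0)<\gamma$. The subset of $[-S,0]$ where $|z'|\ge\sin(\eta/2)$ then has measure less than $\eta$. On its complement, $R'$ makes an angle less than $\eta/2$ with $u^\perp$ or with $-u^\perp$. Both cases occur, since otherwise the displacement of $R$ would be at least $(S-\eta)\cos(\eta/2)-\eta>D$.

There are therefore two advances, one of each kind, between which $R$ travels less than $\eta$. Between them the heading sweeps an interval of length at least $\pi-\eta$, while $F$ stays within $\eta$ of $M$. The corresponding arc of radius $d$, centered at the end of the first advance, lies within $2\eta$ of $M$. This contradicts \eqref{noarc}. Hence $z(0)\ge\gamma$ for every $u$, which proves (c).

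\end{document}
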